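# THE PRICE OF SEQUENTIAL ALLOCATION UNDER PARTIAL IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what is lost when a capacity-constrained allocation, learned from logs without overlap, must be made one request at a time. Suppose that $m$ requests arrive in random order, $k$ actions are scarce, and the unresolved reward models form a set of dimension $s$ on which batch regret $\epsilon$ is attainable. For $1/m\le\epsilon\le 1/280$, the worst-case additional regret of sequential allocation is
$$\Theta\left(\epsilon\log\Big(1+\sqrt{\min\{s,m\}/(m\epsilon)}\Big)+\sqrt{k/m}\right),$$
with universal constants. For unrestricted dimension and $k=o(m)$, the law is exact: batch regret $\epsilon$ becomes sequential regret $\epsilon(1+\log(1/\epsilon))$ as $m\to\infty$. Every batch learner can be converted to meet these bounds without additional logged data. Conversely, there are problems where the batch learner needs no data and no amount of data lets a sequential learner beat these bounds. When the order is not random, ambiguity can multiply the loss by a factor of order $s$, and this too is tight.

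## 1 INTRODUCTION

Patients and computing requests are usually assigned as they arrive. Each assignment consumes capacity before later demand is known. When rewards are learned from logs that omit some actions, the value of that capacity is unknown as well. Anonymous (2026) studied the batch version of this problem, in which all requests are visible in advance. That paper identified the regret that survives unlimited logging and introduced Minimax-Regret Allocation (MRA) to approach it. It left open how this ambiguity interacts with capacity depletion when decisions are sequential.

The difficulty goes beyond forecasting demand. A minimax-regret allocation spreads its errors so that no candidate model suffers too many of them. The right decision for one request therefore depends on the other requests, even when no capacity binds. One could try to estimate every model's regret from the early arrivals, but a high-dimensional ambiguity set permits no such uniform estimate. We ask: *how much of a batch guarantee survives sequential deployment, and can more logged data recover the rest?*

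We answer this question up to universal constants, jointly in the accuracy, dimension, horizon, and number of scarce actions. Define
$$G(\epsilon,s,m,k):=\epsilon\log\left(1+\sqrt{\frac{\min\{s,m\}}{m\epsilon}}\right)+\sqrt{\frac km},\qquad \psi(\epsilon):=\epsilon\Big(1+\log\frac1\epsilon\Big), \tag{1}$$
with $\psi(0)=0$. The worst-case price of sequential allocation is of order $G$. Its second term is the familiar cost of depletion with known rewards. Its first term is the cost of ambiguity, which has three regimes.

| Ambiguity dimension | Order of the additional regret |
|---|---|
| $s\le m\epsilon$ | $\sqrt{\epsilon s/m}$ |
| $m\epsilon\le s\le m$ | $\epsilon\log(2s/(m\epsilon))$ |
| $s\ge m$ | $\epsilon\log(1/\epsilon)$ |

*In random order, the costs of ambiguity and depletion add, and the cost of ambiguity saturates as the dimension grows.*

Our policy re-solves a robust allocation problem on the requests seen so far. Capacity prices split batch regret into nonnegative shares, which lets a prefix inherit the guarantee of the unseen batch. On long prefixes the policy minimizes worst-case regret. On short prefixes it minimizes a moment of regret under an optimal design on the ambiguity set. Our contributions are as follows.

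- **Sequential guarantees without additional data.** Any batch learner yields a sequential learner with the same sample size and confidence, and with additional regret $O(G)$ (Theorem 6 and Corollary 7).
- **Matching limits.** The function $\psi$ is the exact dimension-free law, and $G$ is the correct order in every regime. Unlimited logs improve neither (Theorems 9 and 10, Corollary 11).
- **The role of arrival order.** In a fixed order, sequential regret is at most $s+1$ times the sum of batch regret and known-model sequential regret. Both coefficients must be linear in $s$ (Theorem 12).

## 2 RELATED WORK

**Partial identification and minimax regret.** Minimax-regret treatment choice under partial identification was developed by Manski (2007), Stoye (2012), and Yata (2021). Mastin et al. (2015) study randomized minimax regret in combinatorial optimization. We take the allocation model, source fibers, and batch benchmark from Anonymous (2026). In these works the decision problem is fully visible when the decision is made.

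**Random-order allocation.** With known rewards, square-root capacity losses are classical (Kleinberg, 2005; Agrawal et al., 2014). Re-solving with scaled capacities, analyzed by exposing arrivals backward, is due to Kesselheim et al. (2014). Proposition 4 adapts their method, and our depletion lower bound is a variant of the standard one.

**Many simultaneous objectives.** The closest guarantees come from online stochastic convex programming and load balancing (Agrawal & Devanur, 2015; Gupta & Molinaro, 2016; Molinaro, 2017). With $N$ machines and loads in $[0,1]$, random order permits makespan $(1+\eta)\mathrm{OPT}+O(\eta^{-1}\log N)$. Competitive ratios for finitely many machines are studied by Im et al. (2024) and in arXiv:2612.50517.

When no action is scarce, each model in a $1/m$-net can be treated as a machine. This gives additional regret $O(\sqrt{\epsilon s\log m/m}+s\log m/m)$, which is linear in $s$ for $s\ge m\epsilon$ and vacuous for $s\ge m$. Our bound is logarithmic in the first range and independent of $s$ in the second. It also covers scarce actions, where the comparator is no longer a sum over requests.

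**Geometric and combinatorial tools.** Lemma 3 combines optimal design (Kiefer & Wolfowitz, 1960) with the use of powers to approximate a norm (Barvinok, 2003). The exact lower bound uses secret sharing (Shamir, 1979). The fixed-order upper bound uses the asymmetry of a convex set, whose role in multistage robust optimization was studied by Bertsimas et al. (2011).

## 3 PROBLEM FORMULATION

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. We assume that selections and suprema are measurable.

**Offline data and reward model.** We use the model of Anonymous (2026) with reward bound one. The known features $\phi(x,a)$ of available context–action pairs are bounded and span $\mathbb R^d$. The parameter lies in the compact convex set
$$\Theta:=\{\theta:0\le\phi(x,a)^\top\theta\le1\text{ for all available }(x,a)\}.$$
Logged pairs are iid from a law $\lambda$, with rewards in $[0,1]$ of conditional mean $\phi^\top\theta$. Put $\Sigma_\lambda:=\mathbb E_\lambda[\phi\phi^\top]$ and $r_\lambda:=\operatorname{rank}\Sigma_\lambda$. The source fiber is $[\theta]_\lambda:=(\theta+\ker\Sigma_\lambda)\cap\Theta$. Let $\mathcal E_\lambda$ be the class of all environments with logger $\lambda$.

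**Batch allocations.** A batch $I=(X_1,\dots,X_m,\mathbf b)$ from a declared domain $\mathcal I$ consists of contexts and integer capacities. Let $\mathcal P(I)$ contain the nonnegative matrices $Q$ supported on available pairs, with unit row sums and column sums at most $\mathbf b$. These are exactly the marginals of lotteries over feasible assignments. With $r_{ia}(\nu):=\phi(X_i,a)^\top\nu$, define
$$\Delta_\nu(I,Q):=\frac1m\max_{Q'\in\mathcal P(I)}\langle Q'-Q,r(\nu)\rangle,\qquad R_\nu(\pi):=\sup_{I\in\mathcal I}\Delta_\nu(I,\pi(I)).$$
An *ambiguity set* is a nonempty compact convex $\mathcal H\subseteq\Theta$, and $\dim\mathcal H$ is its affine dimension. Its batch loss is
$$v_I(\mathcal H):=\min_{Q\in\mathcal P(I)}\max_{\nu\in\mathcal H}\Delta_\nu(I,Q),\qquad v(\mathcal H):=\sup_{I\in\mathcal I}v_I(\mathcal H).$$
The batch identification threshold of Anonymous (2026) is $\omega(0):=\sup_\theta v([\theta]_\lambda)$.

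**Assumption 1 (Outside option).** *Call action $a$ scarce if $b_a<m$. Every batch has $m$ requests and at most $k$ scarce actions. Every request has an available action that is not scarce.*

We fix one such action for each context and call it the outside option. Its reward may be unknown.

**Sequential policies and objective.** A sequential policy $\sigma$ knows $m$ and $\mathbf b$. Requests arrive in uniformly random order. After seeing each context, the policy irrevocably assigns an available action with remaining capacity. It may randomize, and it observes no deployment rewards. Averaging over the order and this randomization gives a marginal $\sigma(I)\in\mathcal P(I)$. Define
$$v^{\rm seq}(\mathcal H):=\inf_\sigma\max_{\nu\in\mathcal H}R_\nu(\sigma).$$
Let $\Psi(\epsilon,s,m,k)$ be the supremum of $v^{\rm seq}(\mathcal H)$ over all problems satisfying Assumption 1 and all ambiguity sets with $v(\mathcal H)\le\epsilon$ and $\dim\mathcal H\le s$.

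For an environment class $\mathcal E$, let $N^*(\epsilon,\delta;\mathcal E)$ be the least log size at which the minimax probability of $R_\theta(\widehat\pi)>\epsilon$ is at most $\delta$. Define $N^{\rm seq}$ in the same way for learners that output sequential policies.

## 4 PREFIX GEOMETRY AND PARTIAL IDENTIFICATION

Fix a batch $I$ and an ambiguity set $\mathcal H$ with $\dim\mathcal H\le s$, where $s\ge1$. Let $F$ be any bound on the total batch regret with $mv_I(\mathcal H)\le F\le m$.

For $S\subseteq[m]$ of size $t$, write $\rho:=t/m$. Let $\mathcal P_S$ be the set of fractional allocations of the requests in $S$ that use at most $\rho b_a$ of each scarce action. It is nonempty by Assumption 1. The prefix optimum and prefix regret are
$$h_S(\nu):=\max_{Q\in\mathcal P_S}\langle Q,r(\nu)\rangle,\qquad D_S(\nu,Q):=h_S(\nu)-\langle Q,r(\nu)\rangle\in[0,t].$$

**Lemma 2 (Prefixes inherit batch regret).** *There are functions $\ell_0\ge0$ and $\ell_1,\dots,\ell_m\in[0,2]$ on $\mathcal H$, with $\sum_{i=0}^m\ell_i\le F$, that have the following property. For each $S$ there are $\widetilde Q^S\in\mathcal P_S$ and $\Gamma_S\ge0$ such that, for all $\nu\in\mathcal H$,*
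$$D_S(\nu,\widetilde Q^S)\le Z_S(\nu)+\Gamma_S,\qquad Z_S(\nu):=\rho\,\ell_0(\nu)+\sum_{i\in S}\ell_i(\nu). \tag{2}$$
*For uniformly random $S$ of size $t$, $\mathbb E\Gamma_S\le\sqrt{kt}$.*

Thus $Z_S(\nu)\le F$ always, and $\mathbb EZ_S(\nu)\le\rho F$ for each fixed model. The allocation $\widetilde Q^S$ depends on future requests and serves only as a comparator. To exploit the smaller fixed-model bound, we control all models through a fixed distribution.

**Lemma 3 (Moment designs).** *For every integer $j\ge1$ there is a finitely supported probability measure $\mu_j$ on $\mathcal H$ such that every affine function $f$ satisfies*
$$\max_{\mathcal H}|f|\le\sqrt{e(1+s/j)}\;\|f\|_{L^{2j}(\mu_j)}.$$

Regret itself is not affine, but the difference between the regrets of two allocations is. The proofs are in Appendices A.2 and A.3.

## 5 SEQUENTIAL MINIMAX-REGRET ALLOCATION

**Prefix rules.** A prefix rule selects $Q^S\in\mathcal P_S$ from the multiset of contexts in $S$, ignoring their order. It gives identical rows to identical contexts. This loses nothing, because averaging such rows preserves all values and capacities. We use two rules:
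$$\text{minimax rule:}\qquad Q^S\in\operatorname*{argmin}_{Q\in\mathcal P_S}\ \max_{\nu\in\mathcal H}D_S(\nu,Q), \tag{3}$$
$$\text{moment rule of order } j\text{:}\qquad Q^S\in\operatorname*{argmin}_{Q\in\mathcal P_S}\ \|D_S(\cdot,Q)\|_{L^{2j}(\mu_j)}. \tag{4}$$
Rule (3) is the MRA objective applied to the prefix. Set $W:=F+\sqrt{km}$ and $w_t:=W\sqrt{t/m}$.

**Algorithm 1: Sequential MRA**

*Input:* $\mathcal H$, $m$, $\mathbf b$, a switching fraction $\rho_0\in[0,1]$, and, if $\rho_0>0$, the bound $F$.

For $t=1,\dots,m$:

1. Observe request $i_t$ and set $S_t:=\{i_1,\dots,i_t\}$.
2. If $t\le\rho_0m$, compute $Q^{S_t}$ by (4) with $j=\lceil w_t\rceil$. Otherwise use (3).
3. Draw a proposal $A_t$ from row $i_t$ of $Q^{S_t}$.
4. Assign $A_t$ if it has remaining capacity. Otherwise assign the outside option.

Every execution respects the hard capacities.

**Proposition 4 (Reduction to prefixes).** *For any choice of prefix rules and every $\nu\in\Theta$, the resulting policy satisfies*
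$$m\Delta_\nu(I,\sigma(I))\le\sum_{t=1}^m\frac{e_t(\nu)}t+\frac32\sqrt{km},\qquad e_t(\nu):=\mathbb ED_{S_t}(\nu,Q^{S_t}).$$

**Proposition 5 (Prefix regret).** *For every $\nu\in\mathcal H$, the minimax rule satisfies*
$$e_t(\nu)\le\min\{t,F\}+\sqrt{kt}, \tag{5}$$
$$e_t(\nu)\le\rho F+C\big(\sqrt{\rho sF}+s+\sqrt{kt}\big). \tag{6}$$
*If $F\ge1$, the moment rule of order $\lceil w_t\rceil$ satisfies*
$$e_t(\nu)\le C\big(w_t+\sqrt{sw_t}\big). \tag{7}$$

The terms $F$ in (5) and $s$ in (6) do not shrink with the prefix, so summing them against $1/t$ can cost a factor $\log m$. Bound (7) decays as a power of $t/m$ and removes this factor. The proofs are in Appendices A.4 and A.5.

## 6 STATISTICAL GUARANTEES AND INFORMATION LIMITS

**Upper bounds.** The guarantees hold batch by batch, and the policy does not use the domain $\mathcal I$.

**Theorem 6 (Sequential regret).** *Let $\dim\mathcal H\le s$ with $s\ge1$, and let $\nu\in\mathcal H$.*

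*(a) Algorithm 1 with $\rho_0=0$ satisfies, on every batch,*
$$\Delta_\nu(I,\sigma(I))\le\frac1m\sum_{t=1}^m\min\Big\{1,\frac{mv_I(\mathcal H)}t\Big\}+4\sqrt{\frac km}\le\psi(v_I(\mathcal H))+4\sqrt{\frac km}.$$

*(b) Let $1/m\le\epsilon\le1$ and $F=m\epsilon$. Take $\rho_0=\min\{s/W,W/s\}^2$ if $s<m$, and $\rho_0=0$ otherwise. On every batch with $v_I(\mathcal H)\le\epsilon$,*
$$\Delta_\nu(I,\sigma(I))\le\epsilon+C\,G(\epsilon,s,m,k).$$

Part (a) also covers iid requests from an unknown law, since their order is uniform given their multiset. By concavity of $\psi$, the expected regret is then at most $\psi(\mathbb Ev_I(\mathcal H))+4\sqrt{k/m}$.

One may take $\mathcal H$ to be a regression confidence set. More generally, every batch learner defines a confidence set, namely the models for which its output is good.

**Corollary 7 (No additional logged data).** *For every environment class $\mathcal E$, every $\delta\in(0,1)$, and $1/m\le\epsilon\le1$,*
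$$N^{\rm seq}(\epsilon',\delta;\mathcal E)\le N^*(\epsilon,\delta;\mathcal E),\qquad \epsilon':=\min\Big\{\psi(\epsilon)+4\sqrt{k/m},\ \epsilon+C\,G(\epsilon,d,m,k)\Big\}.$$

**Information limits.** With unlimited logs, only the unidentified dimensions matter. Define $\omega^{\rm seq}:=\sup_\theta v^{\rm seq}([\theta]_\lambda)$.

**Proposition 8 (Sequential identification threshold).** *Fix $\lambda$ and $\delta\in(0,1)$. Then $N^{\rm seq}(\epsilon',\delta;\mathcal E_\lambda)$ is finite if $\epsilon'>\omega^{\rm seq}$, and infinite if $\epsilon'+\delta<\omega^{\rm seq}$. Moreover,*
$$\omega(0)\le\omega^{\rm seq}\le\Psi(\omega(0),d-r_\lambda,m,k).$$

The proofs are in Appendices A.6 and A.7.

## 7 SHARPNESS AND INFORMATION SEPARATIONS

The following lower bounds apply to all sequential policies, including those that know $\mathcal I$ and have unlimited computation. Appendix B contains the constructions and proofs.

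### 7.1 THE EXACT DIMENSION-FREE LAW

Give each request a hidden best action, and let any $F$ requests of higher index jointly reveal it. A batch policy then makes at most $F$ costly errors under any model. The $t$-th arrival, however, has one of the $F$ highest indices seen so far with probability $\min\{1,F/t\}$. In that event a sequential policy must guess.

**Theorem 9 (Exact law).** *For all integers $1\le F\le m$,*
$$\sup_s\Psi(F/m,s,m,0)=\frac1m\sum_{t=1}^m\min\{1,F/t\}. \tag{8}$$
*For prime $K$, problems with $K$ actions attain at least a $1-1/K$ fraction of this value. For every $\epsilon\in(0,1]$ and $k_m=o(m)$,*
$$\lim_{m\to\infty}\sup_s\Psi(\epsilon,s,m,k_m)=\psi(\epsilon).$$

### 7.2 THE RATE IN EVERY DIMENSION

Three constructions give the finite-dimensional rate. A compressed binary tree produces the logarithmic regimes. Two nearly identical batches that require opposite hedges produce $\sqrt{\epsilon s/m}$. The same two batches, with known rewards and a scarce action, produce the depletion term.

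**Theorem 10 (Price of sequential allocation).** *For all $s\ge1$, $0\le k\le m$, and $1/m\le\epsilon\le1/280$,*
$$c\,G(\epsilon,s,m,k)\le\Psi(\epsilon,s,m,k)-\epsilon\le C\,G(\epsilon,s,m,k).$$
*The lower bound needs only two actions besides the scarce ones.*

In this range, the worst-case relative price tends to zero exactly when $m/(s/\epsilon+k/\epsilon^2)\to\infty$. Each hard ambiguity set is a source fiber, so the loss persists under unlimited logging.

**Corollary 11 (Logs cannot remove the price).** *In each case below, there are a problem and a logger with*
$$N^*(\epsilon,\delta;\mathcal E_\lambda)=0,\qquad N^{\rm seq}(\epsilon',\delta;\mathcal E_\lambda)=\infty.$$

*(a) $\epsilon\in(0,1]$, $\epsilon'+\delta<\psi(\epsilon)$, and $m$ is sufficiently large. No action needs to be scarce.*

*(b) $(\epsilon,m,k)$ is as in Theorem 10, $d\ge2$, and $\epsilon'+\delta<\epsilon+c\,G(\epsilon,d,m,k)$. The feature dimension is at most $d$.*

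### 7.3 A MULTIPLICATIVE INTERACTION IN FIXED ORDER

Suppose now that each batch arrives in its listed order. Let $J(\mathcal H)$ be the corresponding version of $v^{\rm seq}(\mathcal H)$. The cost of depletion with a known model is $\kappa(\mathcal H):=\sup_{\nu\in\mathcal H}J(\{\nu\})$.

**Theorem 12 (Fixed order).** *If $\dim\mathcal H\le s$, then*
$$J(\mathcal H)\le(s+1)\big(v(\mathcal H)+\kappa(\mathcal H)\big).$$
*For every $s\ge1$, one problem has $\kappa=0$ and $J\ge sv/2>0$, and another has $v=0$ and $J\ge s\kappa/3>0$.*

The first separation persists as $m\to\infty$ with $s$ and $k$ fixed. In the same limit, the random-order price vanishes.

## 8 CONCLUSION

A batch guarantee learned without overlap can be deployed in random order with no further logged data. Its worst-case price is of order $G$, and its exact dimension-free limit is $\psi$. Random order is essential to this conclusion, since a fixed order can multiply the loss by the ambiguity dimension.

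The lower bounds are worst-case statements, and a particular problem may have a smaller price. Regret is averaged over the arrival order, with the model fixed beforehand. We make no claim of computational efficiency: rule (3) has the same form as the MRA optimization, and the designs in (4) can have large support. When $k$ is comparable to $m$, our bounds give the order of the loss but not its constant.

# APPENDIX

## A MISSING PROOFS

### A.1 SAMPLING AND TRIMMING

Let $S$ be uniform among the subsets of $[m]$ of size $t$. For $x\in\mathbb R^m$, write $Y(x):=\sum_{i\in S}x_i-\rho\sum_{i=1}^m x_i$.

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular,
$$\mathbb EY(x)^2\le\rho\|x\|_2^2. \tag{9}$$
Bernstein's bound on the moment generating function transfers in the same way. The maximal inequality for sub-gamma variables (Boucheron et al., 2013, Corollary 2.6) then gives the following. For $N$ vectors with $\|x\|_\infty\le\beta$ and $\rho\|x\|_2^2\le\tau^2$,
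$$\mathbb E\max_xY(x)\le\sqrt{2\tau^2\log N}+\beta\log N. \tag{10}$$

For $Q\in\mathcal P(I)$ and scarce $a$, put $u_a:=\sum_iQ_{ia}$ and $u_{S,a}:=\sum_{i\in S}Q_{ia}$. Define
$$\Gamma_S^\pm(Q):=\sum_{a\text{ scarce}}(u_{S,a}-\rho u_a)_\pm .$$
Each difference has mean zero and, by (9), variance at most $\rho u_a$. Since $\sum_au_a\le m$, Cauchy–Schwarz gives
$$\mathbb E\Gamma_S^\pm(Q)\le\frac12\sum_{a\text{ scarce}}\sqrt{\rho u_a}\le\frac12\sqrt{kt}. \tag{11}$$
To *trim* $Q$ to $S$, restrict it to the rows in $S$ and move mass $(u_{S,a}-\rho u_a)_+$ from each scarce action to outside options. The result lies in $\mathcal P_S$. Under every model, the move loses at most $\Gamma_S^+(Q)$.

### A.2 PROOF OF LEMMA 2

Choose $Q^*$ attaining $v_I(\mathcal H)$, and let $u$ and $u_S$ be its usage vectors. Linear programming duality gives
$$h_{[m]}(\nu)=\min_{p\ge0}\Big\{p^\top\mathbf b+\sum_i\max_a\,(r_{ia}(\nu)-p_a)\Big\},$$
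where $p$ is supported on scarce actions and maxima range over available actions. The outside option makes each maximum nonnegative. Truncating prices at one therefore leaves the maxima unchanged and does not increase $p^\top\mathbf b$. Hence there is an optimal $p=p(\nu)$ with entries in $[0,1]$.

Put $y_{ia}(\nu):=r_{ia}(\nu)-p_a(\nu)\in[-1,1]$, and define
$$\ell_i(\nu):=\max_ay_{ia}(\nu)-\sum_aQ^*_{ia}y_{ia}(\nu)\in[0,2],\qquad \ell_0(\nu):=p^\top(\mathbf b-u)\ge0. \tag{12}$$
Their sum is $h_{[m]}(\nu)-\langle Q^*,r(\nu)\rangle\le F$.

Let $Q^*_S$ be the restriction of $Q^*$ to $S$. Weak duality for the prefix, with the same prices, gives
$$h_S(\nu)\le\rho\,p^\top\mathbf b+\sum_{i\in S}\max_ay_{ia}(\nu)=\langle Q^*_S,r(\nu)\rangle+Z_S(\nu)+p^\top(\rho u-u_S).$$
The last term is at most $\Gamma_S^-(Q^*)$. Let $\widetilde Q^S$ be the trim of $Q^*$, and set $\Gamma_S:=\Gamma^+_S(Q^*)+\Gamma^-_S(Q^*)$. Then (2) holds, and (11) bounds $\mathbb E\Gamma_S$. ∎

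### A.3 PROOF OF LEMMA 3

We use the theorem of Kiefer and Wolfowitz (1960). For any $N$-dimensional space of continuous real functions on a compact set, there is a finitely supported probability measure $\mu$ with $\max g^2\le N\int g^2\,d\mu$ for every $g$ in the space.

Apply it to the polynomials of degree at most $j$, restricted to $\mathcal H$. Their dimension is at most $\binom{s+j}j\le(e(1+s/j))^j$. Set $g=f^j$ and take the $2j$-th root. ∎

### A.4 PROOF OF PROPOSITION 4

Let $\mathcal G_t$ be generated by the later arrivals and proposals $(i_u,A_u)_{u>t}$. It determines $S_t$. Prefix rules ignore order, so $i_t$ is uniform on $S_t$ given $\mathcal G_t$. Thus
$$\mathbb E\,r_{i_tA_t}(\nu)=\frac1t\,\mathbb E\langle Q^{S_t},r(\nu)\rangle=\frac{\mathbb Eh_{S_t}(\nu)-e_t(\nu)}t.$$
Trimming a batch optimum for $\nu$ and using (11) gives $\mathbb Eh_{S_t}(\nu)\ge\rho h_{[m]}(\nu)-\frac12\sqrt{kt}$. The expected total reward of the proposals is therefore at least
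$$h_{[m]}(\nu)-\sqrt{km}-\sum_te_t(\nu)/t.$$

It remains to count refused proposals. For scarce $a$, let $N_a$ be the number of proposals to $a$, and put
$$\pi_{ta}:=\mathbb P(A_t=a\mid\mathcal G_t)=\frac1t\sum_{i\in S_t}Q^{S_t}_{ia}\le\frac{b_a}m.$$
The variable $M_a:=\sum_t(\mathbb 1\{A_t=a\}-\pi_{ta})$ is a sum of martingale differences in reverse time. Hence $\mathbb EM_a=0$ and $\mathbb EM_a^2\le\mathbb EN_a$.

Action $a$ refuses $(N_a-b_a)_+\le(M_a)_+$ proposals. The expected number of refusals is thus at most $\frac12\sum_{a\text{ scarce}}\sqrt{\mathbb EN_a}\le\frac12\sqrt{km}$. Each refusal loses at most one. ∎

### A.5 PROOF OF PROPOSITION 5

**The dimension-free bound.** By Lemma 2, the minimax rule satisfies
$$D_S(\nu,Q^S)\le\sup_{\nu'\in\mathcal H}Z_S(\nu')+\Gamma_S. \tag{13}$$
Since $Z_S\le F$ and $D_S\le t$, this proves (5).

**The chaining bound.** If $k>t$, then $D_S\le t\le\sqrt{kt}$ and (6) holds. Assume $k\le t$ and put $q:=s+k$.

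The arrays $y(\nu)$ in (12) lie in an affine space of dimension at most $q$, and their set has sup-norm diameter at most two. By volume comparison, a maximal $2^{-j}$-separated subset has at most $(5\cdot2^j)^q$ elements, for each $j\ge0$. The vector $\ell=(\ell_1,\dots,\ell_m)$ is a 2-Lipschitz function of $y$ in sup norm. Each $\ell(\nu)$ is therefore within $2^{1-j}$ of the image $\ell^{(j)}$ of an element of this subset. Set $\ell^{(-1)}:=0$.

Every link $x=\ell^{(j)}-\ell^{(j-1)}$ satisfies
$$\|x\|_\infty\le6\cdot2^{-j},\qquad\|x\|_1\le2F,\qquad\|x\|_2^2\le12\cdot2^{-j}F.$$
The logarithm of the number of links at level $j$ is at most $2q(j+2)$. Telescoping and applying (10) gives
$$\mathbb E\sup_\nu Y(\ell(\nu))\le C\sum_{j\ge0}\Big(\sqrt{2^{-j}(j+2)\rho Fq}+2^{-j}(j+2)q\Big)\le C\big(\sqrt{\rho Fq}+q\big).$$
Now $Z_S(\nu)\le\rho F+Y(\ell(\nu))$. Also $\sqrt{\rho Fk}\le\sqrt{kt}$ and $k\le\sqrt{kt}$. Substituting in (13) proves (6).

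**The moment bound.** Write $w=w_t$ and $j=\lceil w\rceil$. Note that $\rho F+\sqrt{kt}\le w$. We first show that, for each $\nu'\in\mathcal H$,
$$\big(\mathbb EZ_S(\nu')^{2j}\big)^{1/(2j)}\le10w. \tag{14}$$

Suppose $w<1$, so that $j=1$. By (9), the left side is at most $\rho F+\sqrt{2\rho F}$. Since $F\ge1$, we have $\sqrt{\rho F}\le\sqrt\rho\,F\le w$, and (14) follows.

Suppose $w\ge1$. Hoeffding's comparison and the inequality $e^{x/2}\le1+x$ on $[0,2]$ give
$$\mathbb Ee^{Z_S(\nu')/2}\le e^{\rho\ell_0/2}\Big(1+\frac1m\sum_{i=1}^m\ell_i\Big)^t\le e^{\rho F}.$$
Thus $\mathbb P\{Z_S(\nu')>2\rho F+2x\}\le e^{-x}$. A standard exponential variable has $L^{2j}$ norm at most $2j$. The left side of (14) is therefore at most $2\rho F+4j\le10w$.

Now consider the affine function $f:=D_S(\cdot,Q^S)-D_S(\cdot,\widetilde Q^S)$. The definition of the moment rule and (2) give
$$\|f\|_{L^{2j}(\mu_j)}\le2\|D_S(\cdot,\widetilde Q^S)\|_{L^{2j}(\mu_j)}\le2\|Z_S\|_{L^{2j}(\mu_j)}+2\Gamma_S.$$
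The measure $\mu_j$ does not depend on $S$. By Jensen's inequality and (14), the right side has expectation at most $22w$. Lemma 3 now yields
$$e_t(\nu)\le\mathbb ED_S(\nu,\widetilde Q^S)+\mathbb E\max_{\mathcal H}|f|\le w+22w\sqrt{e(1+s/j)}.$$
Since $j\ge w$, this proves (7). ∎

### A.6 PROOF OF THEOREM 6

**Part (a).** Apply Proposition 4 and (5) with $F=mv_I(\mathcal H)$. The capacity terms sum to at most $\frac72\sqrt{km}$. The second inequality follows from
$$\sum_{t=1}^m\min\{1,F/t\}\le\int_0^m\min\{1,F/x\}\,dx=m\,\psi(F/m).$$

**Part (b).** If $s\ge m$, use part (a), monotonicity of $\psi$, and $\log(1/\epsilon)\le2\log(1+\epsilon^{-1/2})$.

Assume $s<m$, so that $mG=F\log(1+\sqrt{s/F})+\sqrt{km}$. For $0<\alpha\le1$ and $0<z\le1$,
$$\sum_{t\le zm}\frac{(t/m)^\alpha}t\le\frac{z^\alpha}\alpha,\qquad\sum_{zm<t\le m}\frac1t\le1+\log\frac1z.$$
By (7), the moment phase contributes
$$\sum_{t\le\rho_0m}\frac{e_t(\nu)}t\le C\big(W\rho_0^{1/2}+\sqrt{sW}\rho_0^{1/4}\big)\le C\min\{s,W\}.$$

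*Case $s\le W$.* Use (6) for the remaining steps. Since $1+\log x\le2\sqrt x$ for $x\ge1$,
$$m\Delta_\nu\le F+C\Big(\sqrt{sF}+s\big(1+\log(W/s)\big)+\sqrt{km}\Big)\le F+C\big(\sqrt{sW}+\sqrt{km}\big).$$
If $F\le\sqrt{km}$, then $\sqrt{sW}\le W\le2\sqrt{km}$. Otherwise $s\le W\le2F$, and $\sqrt{sW}\le\sqrt{2sF}\le CF\log(1+\sqrt{s/F})$. Either way, $m\Delta_\nu\le F+CmG$.

*Case $s>W$.* Use (5) for the remaining steps. Since $W\ge F$,
$$m\Delta_\nu\le CW+F\big(1+2\log(s/F)\big)+C\sqrt{km}.$$
Here $s>F$, so both $1$ and $\log(s/F)$ are at most $2\log(1+\sqrt{s/F})$. The right side is at most $CmG$. ∎

### A.7 PROOFS OF COROLLARY 7 AND PROPOSITION 8

**Corollary 7.** Given the output $\pi$ of a batch learner, set
$$\mathcal H_\pi:=\{\nu\in\Theta:R_\nu(\pi)\le\epsilon\}.$$
This set is compact and convex, with dimension at most $d$. If it is nonempty, $\pi$ itself shows that $v(\mathcal H_\pi)\le\epsilon$. Run Algorithm 1 on $\mathcal H_\pi$, with the tuning from whichever part of Theorem 6 gives the smaller bound. If the set is empty, assign outside options. Whenever the batch learner succeeds, $\theta\in\mathcal H_\pi$, and the sequential policy is $\epsilon'$-good. ∎

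**Proposition 8.** The displayed inequalities hold because sequential policies induce batch policies and fibers have dimension at most $d-r_\lambda$.

Let $\epsilon'>\omega^{\rm seq}$. For each $\vartheta\in\Theta$, choose a sequential policy $\sigma_\vartheta$ with regret below $\epsilon'$ throughout $[\vartheta]_\lambda$. Bounded features make $R_\nu(\sigma_\vartheta)$ continuous in $\nu$. The set where it is at least $\epsilon'$ is compact and misses the fiber. Hence, for some $\eta_\vartheta>0$, the policy is $\epsilon'$-good whenever $\|\nu-\vartheta\|_{\Sigma_\lambda}<2\eta_\vartheta$.

Cover $\Theta$ by finitely many open $\Sigma_\lambda$-balls with centers $\vartheta$ and radii $\eta_\vartheta$. Let $\eta$ be the least of these radii. Given an estimate in $\Theta$ within distance $\eta$ of the truth, the policy of any covering ball that contains it is $\epsilon'$-good. Lemmas 4 and 11 of Anonymous (2026) give a confidence set in $\Theta$ that, with probability at least $1-\delta$, contains the truth and lies within $\Sigma_\lambda$-distance $C\sqrt{d\log(4d/\delta)/n}$ of it. For large $n$, any point of this set is a suitable estimate.

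For the converse, Bernoulli rewards give all models in a fiber the same data law. Suppose a sequential learner is $\epsilon'$-good with failure probability at most $\delta'$. Averaging its output over this common law gives one sequential policy with regret at most $\epsilon'+\delta'$ on the whole fiber. Thus $\omega^{\rm seq}\le\epsilon'+\delta'$. If $N^{\rm seq}$ is finite, this holds for every $\delta'>\delta$. ∎

## B SHARP-INSTANCE CONSTRUCTIONS AND PROOFS

Regret in this appendix is total regret, without division by $m$, unless stated otherwise. Regret is convex in the model, so upper bounds over a polytope need only be checked at its vertices.

### B.1 BLOCKS AND THEIR REALIZATION AS SOURCE FIBERS

A *block* consists of a polytope $\mathcal C$ of models, rewards in $[0,1]$ that are affine on $\mathcal C$, and finitely many batches with common size and capacities. It has *type* $(F,T)$ if two conditions hold:

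- Every batch has an allocation with regret at most $F$ throughout $\mathcal C$.
- Under some joint prior on the model and batch, every sequential policy has expected regret at least $T$.

**Sums.** Combine blocks by using disjoint contexts and disjoint scarce actions, and taking products of the polytopes, domains, and priors. The other actions receive capacity equal to the total number of requests and may be shared. Sizes, dimensions, and numbers of scarce actions add.

Types add as well. Regret is the sum of the block regrets, so the batch bounds add. A sequential policy for the sum induces one for each block, by privately simulating the other batches and the random interleaving. Hence the lower bounds add. Padding with zero-reward requests leaves the type unchanged.

**Realization.** Choose coordinates in which $\mathcal C$ is full-dimensional in $\mathbb R^s$. Use the parameter $\theta=(z,\zeta)\in\mathbb R^{s+1}$, and replace each affine function $\alpha+\beta^\top\xi$ by $\alpha z+\beta^\top\zeta$.

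Add one logged pair, with mean $z$. For each facet of $\mathcal C$, add a pair that is never logged or deployed. Its mean is the homogenized slack of that facet, scaled to be at most one on $\mathcal C$. The reward bounds then give exactly
$$\Theta=\{z(1,\xi):0\le z\le1,\ \xi\in\mathcal C\}.$$
The set $\mathcal H=\{1\}\times\mathcal C$ is a source fiber, and regret scales linearly with $z$. A block of type $(F,T)$ with $m$ requests therefore gives a problem with
$$v(\mathcal H)\le F/m,\qquad\omega^{\rm seq}\ge v^{\rm seq}(\mathcal H)\ge T/m,\qquad N^*(F/m,\delta;\mathcal E_\lambda)=0. \tag{15}$$

### B.2 PROOF OF THEOREM 9

The upper bounds follow from Theorem 6(a).

**Construction.** Fix a prime $K$ and a finite field $\mathbb F$ of characteristic $K$ with more than $m$ elements. Choose distinct nonzero $\alpha_1,\dots,\alpha_m\in\mathbb F$, and a map $\chi:\mathbb F\to[K]$ whose preimages have equal size. For a tuple $f=(f_1,\dots,f_m)$ of polynomials of degree less than $F$, define
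$$x_i(f):=\big(i,f_1(\alpha_i),\dots,f_{i-1}(\alpha_i)\big),\qquad a_i(f):=\chi(f_i(0)).$$
The batch $I_f$ has contexts $x_1(f),\dots,x_m(f)$. There are $K$ actions, none of them scarce.

The model polytope is the simplex whose vertices are indexed by such tuples. At vertex $g$, the pairs $(x_i(g),a_i(g))$ have reward one, and all other pairs have reward zero.

**Batch regret.** Given a batch, choose any $f$ that generates it, and assign $a_i(f)$ to request $i$. Fix a vertex $g$ and let $A:=\{i:x_i(f)=x_i(g)\}$. Requests outside $A$ have zero reward under every action.

If $i\in A$ has at least $F$ larger indices in $A$, then $f_i$ and $g_i$ agree at $F$ points. They are then equal, and request $i$ is assigned optimally. Only the $F$ largest elements of $A$ can contribute, so regret is at most $F$.

**Sequential regret.** Draw $f$ uniformly, and use batch $I_f$ and model $f$. With probability $\min\{1,F/t\}$, fewer than $F$ of the earlier arrivals have an index larger than $i_t$. This event depends only on the order.

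On this event, the observed contexts contain at most $F-1$ evaluations of $f_{i_t}$, all at nonzero points. The other polynomials are independent of $f_{i_t}$. By interpolation, $f_{i_t}(0)$ is conditionally uniform, so the policy loses one with probability $1-1/K$. The block has type
$$\Big(F,\ (1-1/K)\sum_{t=1}^m\min\{1,F/t\}\Big).$$
Apply (15) and let $K\to\infty$ to obtain (8). For the limit, take $F=\lfloor m\epsilon\rfloor$. The right side of (8) then converges to $\int_0^1\min\{1,\epsilon/x\}\,dx=\psi(\epsilon)$. ∎

### B.3 A LOGARITHMIC PRICE IN POLYNOMIAL DIMENSION

**Lemma 13 (Tree block).** *For every integer $L\ge2$ there is a block of type $(1,\frac18\log L)$ with $L$ requests, two actions, no scarce action, and dimension at most $3L^5$.*

*Proof.* The contexts are the sign strings of length less than $L$. Assign them unit vectors $g_u\in\mathbb R^{3L^5}$ with $|g_u^\top g_{u'}|\le L^{-2}$ for $u\ne u'$. Such vectors exist: for independent normalized sign vectors, Hoeffding's inequality bounds the probability of any violation by $4^Le^{-3L/2}<1$.

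For $y\in\{\pm1\}^L$, the batch $I_y$ consists of the prefixes $y_{<i}$ for $i\in[L]$. The model polytope is the convex hull of the vectors $\xi_y:=\sum_iy_ig_{y_{<i}}$. Up to an error of at most $1/L$, the product $g_u^\top\xi_y$ equals $y_i$ if $u=y_{<i}$, and equals zero if $u$ is not a prefix of $y$.

Action $a\in\{\pm1\}$ at context $u$ has reward $\frac12+\frac a4g_u^\top\xi\in[0,1]$. Its regret is $\frac12(a\,g_u^\top\xi)_-$.

Given a batch, choose a string $y$ that generates it, and assign $y_i$ to $y_{<i}$. Under $\xi_{y'}$, the main term has the wrong sign only at the first disagreement of $y$ and $y'$. Total regret is at most $\frac12(1+L\cdot L^{-1})=1$.

For the prior, draw $y$ uniformly and use $(\xi_y,I_y)$. With probability $1/t$, the $t$-th arrival is the longest string seen so far. Its next sign is then uniform given the observations. A wrong action costs at least $\frac12(1-1/L)\ge\frac14$. Expected regret is at least $\frac18\sum_{t\le L}1/t\ge\frac18\log L$. ∎

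### B.4 TWO NEARLY IDENTICAL BATCHES

Fix an integer $\gamma\ge1$ and put $N:=16\gamma^2$. There are three contexts $\mathsf A,\mathsf B,\mathsf E$. Their counts are $(N+2\gamma,N,\gamma)$ in batch $I^+$ and $(N,N+2\gamma,\gamma)$ in batch $I^-$. Each batch has $2N+3\gamma\le35\gamma^2$ requests.

**Lemma 14 (Early errors).** *Choose one of the two batches uniformly. Suppose a sequential policy guesses its sign at each arrival of $\mathsf E$. The expected number of wrong guesses is at least $\gamma/18$.*

*Proof.* Fix $t\le N/2$ and condition on the $t$-th arrival being $\mathsf E$. This event has the same probability in both batches, and that probability is at least $1/(35\gamma)$. The earlier arrivals are sampled without replacement after removing one $\mathsf E$.

Given any common history before step $t$, both batches have the same number $R\ge N$ of remaining requests and the same number of remaining $\mathsf E$ requests. Their remaining $\mathsf A$ counts are at least $N/2$ and differ by $2\gamma$. The same holds for $\mathsf B$.

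The KL divergence of the next draw is at most its chi-square divergence, which is at most
$$2\cdot\frac{(2\gamma/R)^2}{N/(2R)}\le\frac{16\gamma^2}{N^2}.$$
By the chain rule, the two histories have divergence at most $8\gamma^2/N=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, so the guess is wrong with probability at least $1/4$. Summing over $t\le8\gamma^2$ gives at least $2\gamma/35\ge\gamma/18$ expected errors. ∎

**Lemma 15 (Hedging block).** *For every real $F_0\ge1$ there is a one-dimensional block of type $(F_0,F_0+\sqrt{F_0}/972)$ with at most $140F_0$ requests, two actions, and no scarce action.*

*Proof.* Use the batches $I^\pm$, the model $\xi\in[0,1]$, and the following rewards.

| Context | Action 1 | Action 2 |
|---|---|---|
| $\mathsf A$ | $\xi/2$ | $1-\xi$ |
| $\mathsf B$ | $\xi$ | $(1-\xi)/2$ |
| $\mathsf E$ | $\xi$ | $1-\xi$ |

Assign $\mathsf A$ to action 2 and $\mathsf B$ to action 1. Assign $\mathsf E$ to action 1 in $I^+$ and to action 2 in $I^-$. In either batch, regret equals $U:=N/2+\gamma$ at both $\xi=0$ and $\xi=1$.

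For the prior, choose the batch uniformly. Set $\xi=1$ with probability $2/3$ in $I^+$ and with probability $1/3$ in $I^-$. Set $\xi=0$ otherwise. Given the batch, the policy's decisions are independent of $\xi$.

In $I^+$, an $\mathsf A$ request has expected regret $1/3$ under either action, and a $\mathsf B$ request has expected regret at least $1/6$. An $\mathsf E$ request has expected regret $1/3$ under action 1 and $2/3$ under action 2. The minimal costs sum to
$$\frac{N+2\gamma}3+\frac N6+\frac\gamma3=U.$$
Batch $I^-$ is symmetric. Regard the action given to $\mathsf E$ as a guess of the sign. Each wrong guess adds $1/3$, so Lemma 14 gives type $(U,U+\gamma/54)$.

Take $\gamma=\lceil\sqrt{F_0}\rceil\le2\sqrt{F_0}$, so that $F_0\le U\le9\gamma^2$. Scale all rewards by $F_0/U$. The excess over $F_0$ is at least $F_0/(486\gamma)\ge\sqrt{F_0}/972$. The number of requests is at most $35\gamma^2\le140F_0$. ∎

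**Lemma 16 (Depletion block).** *For every integer $\gamma\ge1$ there is a block of type $(0,\gamma/36)$ with known rewards, one scarce action, and at most $35\gamma^2$ requests.*

*Proof.* Use the batches $I^\pm$. The scarce action has capacity $N+2\gamma$ and pays $1$, $0$, and $\frac12$ to $\mathsf A$, $\mathsf B$, and $\mathsf E$. The outside option pays zero.

In $I^+$, the optimum fills the capacity with $\mathsf A$ requests, so each accepted $\mathsf E$ costs at least $1/2$. In $I^-$, all $\mathsf A$ and $\mathsf E$ requests fit, so each refused $\mathsf E$ costs $1/2$. Apply Lemma 14. ∎

### B.5 PROOFS OF THEOREM 10 AND COROLLARY 11

**Theorem 10.** The upper bound is Theorem 6(b). For the lower bound, put $F:=m\epsilon\in[1,m/280]$ and $x:=\min\{s,m\}/F$. Then
$$mG=F\log(1+\sqrt x)+\sqrt{km}.$$
For each of these two terms, we construct a sum of blocks with batch regret at most $F$ whose sequential regret exceeds $F$ by a constant multiple of that term. Each sum is padded to $m$ requests. Taking the larger term and applying (15) proves the theorem.

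*The first term, for $x\ge x_0$.* Here $x_0\ge1$ is a large universal constant. Take $\lfloor F\rfloor$ tree blocks with $L=\lfloor(x/3)^{1/5}\rfloor$. The total dimension and the number of requests are both at most $3L^5F\le\min\{s,m\}$. Sequential regret is at least $(F/16)\log L$. For large enough $x_0$, this is at least $F+cF\log(1+\sqrt x)$.

*The first term, for $x<x_0$.* Take $s':=\min\{s,\lfloor F\rfloor\}$ hedging blocks with $F_0=F/s'\ge1$. They use at most $140F\le m$ requests and give sequential regret at least $F+\sqrt{s'F}/972$. Since $s'\ge\min\{s,F/2\}\ge xF/(2x_0)$, the excess is at least $cF\sqrt x\ge cF\log(1+\sqrt x)$.

*The second term.* Assume $k\ge1$. Take one hedging block with $F_0=F$. It uses at most $m/2$ requests and has sequential regret at least $F$. Add $k':=\min\{k,\lfloor m/70\rfloor\}\ge k/140$ depletion blocks with $\gamma=\lfloor\sqrt{m/(70k')}\rfloor\ge1$. They use at most $m/2$ requests and add regret at least $k'\gamma/36\ge c\sqrt{km}$. ∎

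**Corollary 11.** Combine (15) with Proposition 8. For part (a), use the block of Appendix B.2 with $F=\lfloor m\epsilon\rfloor$ and large $K$. For part (b), use the sums above with $s=d-1$. For $d\ge2$ we have $G(\epsilon,d,m,k)\le\sqrt2\,G(\epsilon,d-1,m,k)$, which changes only the constant. ∎

### B.6 PROOF OF THEOREM 12

**Upper bound.** This part uses normalized regret. We may take $s=\dim\mathcal H$, and the case $s=0$ is immediate. Let $\nu_0$ be the centroid of $\mathcal H$. By the Minkowski–Radon inequality (see Grünbaum, 1963), every $\nu\in\mathcal H$ has a partner $\nu'\in\mathcal H$ with $(s+1)\nu_0=\nu+s\nu'$.

Fix $\eta>0$ and a fixed-order policy $\sigma$ with $R_{\nu_0}(\sigma)\le\kappa+\eta$. For a batch $I$, let $Q^*$ attain $v_I(\mathcal H)$. The function
$$f(\nu):=\Delta_\nu(I,\sigma(I))-\Delta_\nu(I,Q^*)$$
is linear, is at least $-v$ on $\mathcal H$, and satisfies $f(\nu_0)\le\kappa+\eta$. Hence
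$$f(\nu)=(s+1)f(\nu_0)-sf(\nu')\le(s+1)(\kappa+\eta)+sv.$$
Add $\Delta_\nu(I,Q^*)\le v$ and let $\eta\downarrow0$.

Both examples use the simplex of probability vectors $\xi\in\mathbb R^N$, where $N:=s+1$. Outside options pay zero. The batches $I_1,\dots,I_N$ share their first stage. Appendix B.1 realizes each example as a source fiber.

**Example with $\kappa=0$.** Fix an integer $L\ge1$. For each pair $\{i,j\}\subseteq[N]$, create actions $a_{ij}$ and $a_{ji}$ of capacity $L$. The first stage has $L$ requests for each pair, and these earn one at either action. The second stage of $I_i$ has $L$ requests for each $j\ne i$. These earn $\xi_i$ at $a_{ij}$ and $\xi_j$ at $a_{ji}$.

A policy that knows $\xi$ leaves the better action of each pair free. Every request then receives its largest reward, so $\kappa=0$. A batch policy facing $I_i$ leaves every $a_{ij}$ free. Its regret is $L\sum_{j\ne i}(\xi_j-\xi_i)_+\le L$, so $mv\le L$.

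For a sequential policy, let $z_{ij}$ be the expected first-stage use of $a_{ij}$. Then $z_{ij}+z_{ji}\le L$. In batch $I_i$ with $\xi$ the $i$-th unit vector, pair $\{i,j\}$ has optimum $2L$ and yields at most $L+z_{ji}$ in expectation. Averaging over $i$ gives
$$mJ\ge\frac1N\sum_i\sum_{j\ne i}(L-z_{ji})\ge\frac{sL}2.$$
Since $m=L\big(\binom N2+s\big)$, the normalized bounds do not depend on $L$.

**Example with $v=0$.** Create actions $a_1,\dots,a_N$, each of capacity $N$. The first stage has $N^2-N$ requests, which earn one at any of these actions. The second stage of $I_i$ has requests $l=1,\dots,N$, in this order. Request $l$ can use only $a_i$ or its outside option, and earns $\xi_i/(l(l+1))$ at $a_i$.

A batch policy leaves all of $a_i$ free and gives every request its largest reward. Thus $v=0$. If only $z_i$ units of $a_i$ remain after the first stage, the least possible second-stage loss is
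$$\xi_i\Big(\frac1{z_i+1}-\frac1{N+1}\Big).$$
It is attained by serving the earliest requests. A policy that knows $\xi$ can serve the whole first stage while leaving $z_i\ge\lfloor N\xi_i\rfloor$ for every $i$. Hence $m\kappa\le1/N$.

Now draw $i$ uniformly, and use $I_i$ with $\xi$ the $i$-th unit vector. First-stage decisions are independent of $i$. If $R$ first-stage requests are refused, then $\sum_iz_i=N+R$. By Jensen's inequality, the conditional expected regret is at least
$$R+\frac1{2+R/N}-\frac1{N+1}\ge\frac12-\frac1{N+1}\ge\frac s{3N}.$$
Therefore $J\ge s\kappa/3$.

In both examples $J>0$. The upper bound then forces $v>0$ in the first and $\kappa>0$ in the second. ∎
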